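# Moment Methods for Latent Feature Models without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Gaussian model with $K$ independent binary features is a mixture of $2^K$ Gaussians. Spectral algorithms learn it efficiently when the dictionary is well conditioned. For arbitrary dictionaries, the guarantee supplied by mixture theory uses exponentially many moments and a sample size doubly exponential in $K$. We show that the second exponential is unnecessary. If the feature probabilities lie in $[p_0,1-p_0]$, then the cumulants of order at most $R=\tilde O(K^2+K\log(1/p_0))$ determine the features stably, with no rank, separation or minimum norm condition. This gives an estimator with Wasserstein error of order $(d/n)^{1/4}+n^{-c/R}$, and we prove a lower bound of order $(d/n)^{1/4}+n^{-1/(4K+2)}$. The same argument shows that a shallow sigmoid network with bounded biases is determined by its derivatives of polynomial order at one point.

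## 1. Introduction

Latent feature models explain an observation as the sum of several hidden causes, each of which is present or absent. Examples include factorial mixtures (Ghahramani, 1995), the linear Gaussian model used with the Indian Buffet Process (Griffiths and Ghahramani, 2011), and sparse factor analysis (Knowles and Ghahramani, 2007). Their appeal is economy: $K$ features describe $2^K$ clusters.

Under nondegeneracy conditions this economy carries over to learning. Tung et al. (2017) recover a full rank dictionary from the third and fourth cumulant tensors, using the tensor methods of Anandkumar et al. (2014). Their key observation is that each of these orders misses some feature probabilities, but no probability is missed by both. Other spectral estimators for binary features are given by Jaffe et al. (2018) and in arXiv:2612.18930. Goyal et al. (2014) allow more features than dimensions, provided that tensor powers of the features are well conditioned. Conditions of this kind fail when features are parallel or very short. For Bernoulli–Gaussian dictionaries, arXiv:2612.26997 studies stability when all features share one probability, which turns cumulants into finite power sums.

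For ordinary mixtures, learning without separation is well understood (Moitra and Valiant, 2010; Belkin and Sinha, 2010). With $k$ components, $2k-1$ moments are needed, and the minimax Wasserstein rate is $n^{-1/(4k-2)}$ on the line (Heinrich and Kahn, 2018; Wu and Yang, 2020). In $d$ dimensions it is $(d/n)^{1/4}+n^{-1/(4k-2)}$ (Doss et al., 2023). Taking $k=2^K$ gives the best guarantee we know for arbitrary binary features with unknown, unequal probabilities:
$$
(d/n)^{1/4}+n^{-1/(2^{K+2}-2)} .
$$
This leaves a basic question open. In the worst case, is a latent feature model as hard to learn as a mixture of $2^K$ components, or does its product structure still help?

We show that it helps exponentially. The denominator $2^{K+2}-2$ can be replaced by $O(K^2\log^2 2K)$, even if the feature probabilities are as small as $(2K)^{-K}$. It cannot be replaced by anything below $4K+2$. The sample complexity is therefore exponential in a polynomial of $K$. We do not determine the degree of this polynomial, which lies between one and two.

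The proof extends the observation of Tung et al. (2017) from one feature to many. A block of consecutive cumulants of polynomial length cannot be blind to any combination of features, however the features cancel. We rely on two classical ideas. The first is that logistic functions can be distinguished by their arithmetic progressions of complex poles (Fefferman, 1994; Vlačić and Bölcskei, 2021). The second is the interpolation method for power sums of Turán (1984). The work lies in making these quantitative for infinitely many poles, uniformly over features that nearly collide or have very different lengths.

**Outline:** The argument has three steps.

- Write each cumulant as a power sum over the zeros of the moment generating function. Each feature has one zero at each odd *level*.
- Group features of nearly equal length. For each group, find prime levels at which no low-level zero of another feature interferes.
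- Isolate these levels with a linear combination of consecutive cumulants, and recover all other levels by interpolation.

Section 2 describes the model. Section 3 states the result on cumulants and applies it to two further models. Section 4 gives the algorithm, and Section 5 gives upper and lower bounds on the error. The longer proofs are in the Appendix.

## 2. Model Settings

### 2.1 The Linear Gaussian Latent Feature Model

We observe independent copies of
$$
x=\mu+\sum_{j=1}^K\phi_j(z_j-p_j)+\xi\in\mathbb R^d,\qquad z_j\sim\mathrm{Bernoulli}(p_j),\quad \xi\sim\mathcal N(0,\sigma^2I), \tag{1}
$$
where $z_1,\dots,z_K,\xi$ are independent. The number $K$ and a bound $p_0\in(0,1/2]$ are given. All other parameters are unknown and satisfy
$$
\|\phi_j\|\le1,\qquad p_0\le p_j\le1-p_0,\qquad \|\mu\|\le K,\qquad \sigma\le1 .
$$
Features may be repeated, parallel, arbitrarily short or zero, and $K$ may exceed $d$.

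### 2.2 Measuring the Error

Let $G$ be the law of the signal $\sum_j\phi_j(z_j-p_j)$. As in the mixture literature, we use the Wasserstein distance $W_1(G,G')$.

We also recover individual features. The *flip* $(\phi,p)\mapsto(-\phi,1-p)$ leaves $G$ unchanged, and a zero feature has no identifiable probability. Accordingly, we call two models **$\varepsilon$-close** if, after flips, some features of one can be paired with features of the other so that

- each pair satisfies $\|\phi-\phi'\|\le\varepsilon$ and $|p-p'|\le\varepsilon$;
- each unpaired feature has norm at most $\varepsilon$.

Couple the Bernoulli variables in each pair optimally. A pair then contributes at most $5\varepsilon/2$ to the expected distance between the signals, and an unpaired feature at most $\varepsilon/2$. Thus $\varepsilon$-close models satisfy
$$
W_1(G,G')\le3K\varepsilon. \tag{2}
$$

**Notation.** The letters $c,C$ denote positive absolute constants whose values may change. Set $N=2K$. Let $H$ be the smallest even integer such that $H\ge100(N+\log(1/p_0))$ and $(H/3,2H/3]$ contains at least $2N$ primes. By the prime number theorem, $H=O(K\log 2K+\log(1/p_0))$. Define
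$$
D=NH,\qquad R=\lceil C_0D\log H\rceil, \tag{3}
$$
where $C_0$ is a large absolute constant fixed in Appendix A. If $p_0\ge(2K)^{-K}$, then $R=O(K^2\log^2 2K)$.

## 3. Spectral Characterization

### 3.1 Tensorial Cumulants

Let $\kappa_r(p)$ be the $r$-th cumulant of a Bernoulli$(p)$ variable. For $r\ge3$ the Gaussian noise drops out, and the $r$-th cumulant tensor of $x$ is
$$
S_r=\sum_{j=1}^K\kappa_r(p_j)\,\phi_j^{\otimes r}.
$$
We write $S_r(\theta)=\langle S_r,\theta^{\otimes r}\rangle$.

**Orders 3 and 4.** Here $\kappa_3=p(1-p)(1-2p)$ and $\kappa_4=p(1-p)(1-6p+6p^2)$. These have no common root in $(0,1)$, which suffices for linearly independent features. Dependent features can also cancel one another. For instance, the pair $(\phi,p),(-\phi,p)$ is invisible at every odd order.

**Order $r$.** To control such cancellations we need a formula for all orders.

**Lemma 1.** *Let $\phi>0$ and $\beta=\frac1\pi\log\frac{1-p}{p}$. For $r\ge2$,*
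$$
\kappa_r(p)\phi^r=-(r-1)!\,(i\pi)^{-r}\sum_{k\in2\mathbb Z+1}\rho_k^{-r},\qquad \rho_k=\frac{k-i\beta}{\phi}.
$$

*Proof.* The entire function $1-p+pe^{\phi t}$ has order one, and its zeros are the simple zeros $t_k=i\pi\rho_k$. By Hadamard's factorization theorem, the second derivative of its logarithm is $-\sum_k(t-t_k)^{-2}$. Differentiate $r-2$ times at $t=0$. ∎

We call $k$ the level of $\rho_k$.

### 3.2 Consecutive Orders Cannot All Degenerate

**Theorem 2 (Stable identification).** *There is an absolute constant $C_1$ with the following property. Let $M\ge R$ be an integer and $\varepsilon\in(0,1]$. Suppose that two models satisfy*
$$
|S_r(\theta)-S_r'(\theta)|\le(\varepsilon/R)^{C_1M}\qquad\text{for all unit vectors }\theta\text{ and all }M-D<r\le M .
$$
*Then they are $\varepsilon$-close. In particular, these cumulants determine the nonzero features up to order and flips.*

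The theorem follows from an inequality that allows arbitrary coefficients. Consider at most $N$ terms with $c_j\in\mathbb C$, $\phi_j\in(0,1]$ and $p_j\in[p_0,1-p_0]$. Define $\beta_j$ as in Lemma 1, and put
$$
v_j=1/\phi_j,\qquad \rho_{j,k}=(k-i\beta_j)v_j,\qquad P_r=\sum_jc_j\sum_{k\text{ odd}}\rho_{j,k}^{-r}.
$$
Let $\gamma=H^{-4}$. Sort the $v_j$, and cut the list wherever the ratio of consecutive values exceeds $1+\gamma$. We call the resulting sets of indices *groups*. For a group $g$, define
$$
s_g=\min_{j\in g}v_j,\qquad \zeta_{j,k}=\rho_{j,k}/s_g\quad(j\in g),\qquad A_{g,\ell}(k)=\sum_{j\in g}c_j\zeta_{j,k}^{\ell}.
$$
The cumulants mix all groups and all levels. The next result separates them.

**Proposition 3.** *For every integer $M\ge R$, group $g$, odd integer $k$ and $0\le\ell<N$,*
$$
|A_{g,\ell}(k)|\le|k|^N\,(H^Cs_g)^{M+1}\max_{M-D<r\le M}|P_r| .
$$

It is tempting to keep only the levels $k=\pm1$, since they dominate each individual cumulant. This fails when features nearly collide, because their first-level contributions can cancel far more accurately than the others. What saves the argument is that $A_{g,\ell}(k)$ is a polynomial in $k$ of degree less than $N$. Any $N$ levels therefore control all the rest. The proofs of Proposition 3 and Theorem 2 are in Appendices A and B.

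### 3.3 Applications

**Sigmoid networks.** Let $\mathrm{sig}(t)=1/(1+e^{-t})$. Clearing denominators in a sum of $N$ sigmoids produces an exponential polynomial with up to $2^N$ terms. This gives only an exponential bound on its order of vanishing.

**Corollary 4.** *Consider networks $f(u)=a_0+\sum_{j=1}^Ka_j\,\mathrm{sig}(\langle w_j,u\rangle+b_j)$ on $\mathbb R^d$, with arbitrary real weights and $|b_j|\le B$. Define $R$ by (3) with $p_0=\mathrm{sig}(-B)$, so that $R=\tilde O(K^2+KB)$. If two such networks have the same derivatives of orders $0,\dots,R$ at the origin, then they are the same function.*

*Proof.* Restrict their difference to a line through the origin. It has the form $h(t)=\text{const}+\sum_ja_j\,\mathrm{sig}(w_jt+b_j)$ with at most $N$ terms. After rescaling $t$, we may assume $0<|w_j|\le1$. With $p_j=\mathrm{sig}(b_j)$,
$$
h^{(r-1)}(0)=\sum_j(a_j/w_j)\,\kappa_r(p_j)w_j^r\qquad(r\ge2).
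$$
A flip preserves $\kappa_r(p_j)w_j^r$. By Lemma 1, this derivative is thus a nonzero multiple of $P_r$, with $c_j=a_j/w_j$ and $\phi_j=|w_j|$. Proposition 3 with $M=R$ shows that all $A_{g,\ell}(k)$ vanish.

A complex measure with at most $N$ atoms is zero if its moments of orders $0,\dots,N-1$ vanish. Hence $P_r=0$ for all $r\ge2$. Since $h$ is real analytic and $h(0)=0$, it is identically zero. ∎

**Sparse factor analysis.** Replace $z_j-p_j$ in (1) by $z_jy_j$, where the $y_j$ are independent standard normal variables. For $r\ge2$, the cumulant of order $2r$ in direction $\theta$ becomes
$$
\frac{(2r)!}{2^rr!}\sum_j\kappa_r(p_j)\big(\langle\theta,\phi_j\rangle^2\big)^r .
$$
Given two such models, apply Theorem 2 on the line to the weights $\langle\theta,\phi_j\rangle^2$, with $\theta$ generic. It follows that cumulants of order at most $2R$ determine the nonzero features up to order and sign, together with their probabilities.

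## 4. Spectral Algorithm

We use the covariance only to reduce the dimension, as Doss et al. (2023) do for mixtures. We do not whiten, since the signal covariance may be arbitrarily ill conditioned.

> **Algorithm 1: Cumulant matching for binary latent features**
>
> **Inputs:** $K$, $p_0$, and two independent samples of sizes $n_1$ and $n_2$.
>
> 1. **Dimensionality reduction.** Let $V$ be the span of the top $\min(K,d)$ eigenvectors of the covariance matrix of the first sample. Fix an orthonormal basis of $V$.
> 2. **Moment estimation.** Project the second sample onto $V$. Compute the cumulant tensors $\hat S_r$ of its empirical distribution for $R-D<r\le R$.
> 3. **Reconstruction.** Consider all $\phi_j\in V$ with $\|\phi_j\|\le1$ and all $p_j\in[p_0,1-p_0]$ such that the coordinates of $\phi_j$ and the numbers $p_j-\frac12$ are multiples of $1/n_2$. Return a model minimizing $\max_{R-D<r\le R}\|S_r-\hat S_r\|_F$.

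The algorithm takes $\mathrm{poly}(n_1,n_2,d)+n_2^{O(K^2)}R^{O(R)}$ arithmetic operations. It does not use the noise level.

## 5. Concentration of Measure Bounds

### 5.1 Concentration of Moments

Let $\Sigma$ be the covariance of $x$ and $\hat\Sigma$ its estimate in Step 1. Let $S_r^V$ be the cumulant tensors of the model with features $\Pi_V\phi_j$, where $\Pi_V$ is the orthogonal projection onto $V$.

**Lemma 5.** *Suppose $n_1\ge d$ and $n_2\ge R^{CR}$. With probability at least $0.9$,*
$$
\|\hat\Sigma-\Sigma\|\le CK\sqrt{d/n_1}\qquad\text{and}\qquad\max_{R-D<r\le R}\|\hat S_r-S_r^V\|_F\le R^{CR}/\sqrt{n_2}.
$$

### 5.2 Reconstruction Accuracy

**Theorem 6.** *For every model (1), with probability at least $0.9$, the signal law $\hat G$ returned by Algorithm 1 satisfies*
$$
W_1(\hat G,G)\le CK\Big(\frac d{n_1}\Big)^{1/4}+R^Cn_2^{-c/R}.
$$
*On the same event, the returned model is $\varepsilon$-close to the true one, with*
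$$
\varepsilon=C\sqrt{K/p_0}\,\Big(\frac d{n_1}\Big)^{1/4}+R^Cn_2^{-c/R}.
$$

Thus $O(K^4d/\varepsilon^4)+(R/\varepsilon)^{O(R)}$ samples suffice for Wasserstein error $\varepsilon\le1$. For $p_0\ge e^{-\mathrm{poly}(K)}$, both the sample size and the running time are $\mathrm{poly}(d)\,(2/\varepsilon)^{\mathrm{poly}(K)}$. The proofs are in Appendix C.

### 5.3 Lower Bound

**Theorem 7.** *Fix $K$ and $p_0<1/2$, and suppose that $\mu=0$ and $\sigma=1$ are known. There is $c(K,p_0)>0$ such that, for all $n,d$ and every estimator $\hat G$ based on $n$ observations, some model (1) satisfies*
$$
W_1(\hat G,G)\ge c(K,p_0)\Big[\min\{1,(d/n)^{1/4}\}+n^{-1/(4K+2)}\Big]
$$
*with probability at least $1/4$.*

The proof is in Appendix D. It shows that the dependence on $d$ in Theorem 6 is optimal, and that the exponent must deteriorate with $K$.

The gain over general mixtures is not explained by the lower bound on the probabilities. The uniform distribution on the $k$ points $\cos((2\pi j+\alpha)/k)$, $j=1,\dots,k$, has its first $k-1$ moments independent of $\alpha$. By the two-point argument of Appendix D, even equally weighted mixtures with $k=2^K$ components cannot be estimated faster than $n^{-1/2^{K+1}}$.

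## 6. Conclusion

Binary latent feature models keep an exponential advantage over unstructured mixtures when all conditions on the geometry of the dictionary are dropped. A block of polynomially many consecutive cumulants determines the features, and this lowers the sample complexity from doubly to singly exponential.

Two gaps remain. The optimal number of cumulants is located only between order $K$ and order $K^2\log^2K$. Our bound also grows with $\log(1/p_0)$, and we do not know whether it must. The constants have not been optimized, so the improvement concerns large $K$.

## References

A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.

M. Belkin and K. Sinha. Polynomial learning of distribution families. *FOCS*, 2010.

N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 2023.

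C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 1994.

Z. Ghahramani. Factorial learning and the EM algorithm. *NIPS 7*, 1995.

N. Goyal, S. Vempala, and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

T. Griffiths and Z. Ghahramani. The Indian buffet process: An introduction and review. *JMLR*, 2011.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

A. Jaffe, R. Weiss, S. Carmi, Y. Kluger, and B. Nadler. Learning binary latent variable models: A tensor eigenpair approach. *ICML*, 2018.

D. Knowles and Z. Ghahramani. Infinite sparse factor analysis and infinite independent components analysis. *ICA*, 2007.

A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

H.-Y. F. Tung, C.-Y. Wu, M. Zaheer, and A. J. Smola. Spectral methods for nonparametric models. arXiv:1704.00003, 2017.

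P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 2021.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

*CRYSTAL: Cluster-geometry-inspired spectral algorithm for binary latent feature models.* arXiv:2612.18930, 2026.

*Separation-dependent inverse stability and minimax calibration of Bernoulli–Gaussian dictionaries.* arXiv:2612.26997, 2026.

## Appendix A. Proof of Proposition 3

Call $\rho_{j,k}$ a *head* if $|k|<H$ and a *tail* if $|k|>H$. Since $H$ is even, each term has exactly $H$ heads, so there are at most $D$ heads in all. They are counted with repetition and satisfy $v_j\le|\rho_{j,k}|\le2Hv_j$.

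For $j\in g$, write $\zeta_{j,k}=kx_j-iy_j$, where $x_j=v_j/s_g$ and $y_j=\beta_jx_j$. The definitions of the groups and of $H$ give
$$
1\le x_j\le(1+\gamma)^{N-1}\le1+2(N-1)\gamma,\qquad|y_j|\le H/50. \tag{4}
$$

### A.1 Interpolation at Colliding Nodes

For a polynomial $Q$, let $\|Q\|_1$ be the sum of the absolute values of its coefficients. The following form of Hermite's formula needs no separation between the nodes.

**Lemma 8.** *Let $U\subset\{|w|\le b\}$, with $b\ge1$, be a closed rectangle or a finite union of closed discs. Let $\zeta_1,\dots,\zeta_m\in U$ have distance at least $\delta$ from $\partial U$, and let $f$ be holomorphic near $U$. There is a polynomial $Q$ of degree less than $m$ with $Q(\zeta_j)=f(\zeta_j)$ for all $j$ and*
$$
\|Q\|_1\le\mathrm{length}(\partial U)\;m(2b)^{m-1}\delta^{-m}\sup_{\partial U}|f| .
$$

*Proof.* Put $\omega(w)=\prod_j(w-\zeta_j)$ and
$$
Q(\zeta)=\frac1{2\pi i}\int_{\partial U}\frac{f(w)}{\omega(w)}\,\frac{\omega(w)-\omega(\zeta)}{w-\zeta}\,dw .
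$$
Cauchy's formula gives $Q(\zeta_j)=f(\zeta_j)$. The last fraction equals $\sum_j\prod_{l<j}(\zeta-\zeta_l)\prod_{l>j}(w-\zeta_l)$. As a polynomial in $\zeta$, it has norm at most $m(2b)^{m-1}$. Finally, $|\omega|\ge\delta^m$ on $\partial U$. ∎

### A.2 Good Levels

For a group $g$ and a prime $k\in(H/3,2H/3]$, define the rectangle
$$
U_{g,k}=\Big\{\zeta:\ k-\gamma\le\operatorname{Re}\zeta\le k\max_{j\in g}x_j+\gamma,\quad|\operatorname{Im}\zeta|\le H/50+\gamma\Big\}.
$$
By (4), it lies in $\{|\zeta|\le0.8H\}$. It contains the points $\zeta_{j,k}$, $j\in g$, at distance at least $\gamma$ from its boundary.

**Lemma 9.** *Each group $g$ has $N$ primes $k\in(H/3,2H/3]$, called its good levels, with the following property. If $\rho_{j,k'}$ is a head with $j\notin g$ or $k'\ne k$, then*
$$
|s_g\zeta-\rho_{j,k'}|\ge\frac{\gamma}{3H}(s_g+v_j)\qquad\text{for all }\zeta\in U_{g,k}. \tag{5}
$$

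*Proof.* Write $s=s_g$. Say that an index $j$ *spoils* $k$ if some positive odd $k'<H$ with $k'\ne k$ satisfies
$$
|k'v_j/s-k|\le2NH\gamma .
$$
Suppose that $j$ spoils two distinct primes $k,l$ in the interval, through $k'$ and $l'$. Eliminating $v_j/s$ gives $|kl'-lk'|\le4NH^2\gamma<1$. Hence $kl'=lk'$, and $k$ divides $k'$. But $k'$ is odd, positive and less than $3k$. This forces $k'=k$, a contradiction. Each index therefore spoils at most one prime, and at least $N$ primes are unspoiled.

Let $k$ be unspoiled. We claim that $\operatorname{Re}(\rho_{j,k'}/s)=k'v_j/s$ has distance at least $\gamma$ from the real projection of $U_{g,k}$. There are three cases.

- For $k'<0$ this is immediate.
- For positive $k'\ne k$ it follows from (4), because $k$ is unspoiled.
- For $k'=k$ we have $j\notin g$. Then $v_j/s<1/(1+\gamma)$ or $v_j/s>(1+\gamma)\max_{l\in g}x_l$. The claim follows because $k\gamma/(1+\gamma)\ge2\gamma$.

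The left side of (5) is thus at least $\gamma s$. This proves (5) when $v_j\le2Hs$. When $v_j>2Hs$, the left side is at least $v_j-Hs\ge(s+v_j)/4$. ∎

Define
$$
a_g=\max\{|A_{g,\ell}(k)|:\ k\text{ a good level of }g,\ 0\le\ell<N\}.
$$
The function $A_{g,\ell}(k)=\sum_{j\in g}c_j(kx_j-iy_j)^\ell$ is a polynomial in $k$ of degree less than $N$. The good levels are $N$ distinct integers in $(0,H)$. Lagrange interpolation therefore gives
$$
|A_{g,\ell}(k)|\le N(|k|+H)^{N-1}a_g\qquad\text{for all }k\text{ and all }0\le\ell<N. \tag{6}
$$

### A.3 The Test Function

To compare groups of different scales, introduce the weight
$$
\Omega(t)=t^{-M-1}\prod_j(t+v_j)^H,\qquad t>0 .
$$
For $u\ge1$ it satisfies
$$
u^{-M-1}\Omega(t)\le\Omega(ut)\le u^{D-M}\Omega(t). \tag{7}
$$
Choose a group $g$ that maximizes $\Omega(s_g)a_g$. Choose a good level $k$ and an exponent $\ell<N$ with $|A_{g,\ell}(k)|=a_g$. Write $s=s_g$ and $m=|g|$, and set
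$$
W(\rho)=\rho^{-M}\prod_{\substack{\text{heads }\rho_{j,k'}\\ j\notin g\text{ or }k'\ne k}}(\rho-\rho_{j,k'}).
$$
The product omits $m$ heads, and each of them has $s+v_j\le3s$. By (5),
$$
|W(s\zeta)|\ge H^{-CD}(0.8H)^{-M}s^{1-m}\,\Omega(s)\qquad(\zeta\in U_{g,k}).
$$
Apply Lemma 8 on $U_{g,k}$ to $f(\zeta)=\zeta^\ell/W(s\zeta)$, with nodes $\zeta_{j,k}$, $j\in g$. This gives a polynomial $Q$ of degree less than $m$ with
$$
\|Q\|_1\le H^{CD}(0.8H)^Ms^{m-1}/\Omega(s). \tag{8}
$$
Our test function is
$$
T(\rho)=W(\rho)\,Q(\rho/s)=\sum_{M-D<r\le M}T_r\,\rho^{-r}.
$$
By construction, $T(\rho_{j,k})=\zeta_{j,k}^\ell$ for $j\in g$, and $T$ vanishes at every other head. All exponents $r$ are at least $3$, so the series below converge absolutely, and
$$
\sum_rT_rP_r=A_{g,\ell}(k)+\sum_{\text{groups }h}\ \sum_{|k'|>H}E_{h,k'},\qquad E_{h,k'}=\sum_{j\in h}c_jT(\rho_{j,k'}). \tag{9}
$$

We next bound $T$ everywhere. For $|\rho|=t>0$, every head satisfies $|\rho-\rho_{j,k'}|\le2H(t+v_j)$. Also $v_j\ge s$ for $j\in g$. Therefore
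$$
|W(\rho)|\le(2H)^D\frac{t\,\Omega(t)}{(t+s)^m},\qquad|Q(\rho/s)|\le\|Q\|_1\Big(\frac{t+s}{s}\Big)^{m-1}.
$$
Multiplying and using (8) gives
$$
|T(\rho)|\le H^{CD}(0.8H)^M\,\frac{\Omega(|\rho|)}{\Omega(s)}\qquad(\rho\ne0). \tag{10}
$$

### A.4 Bounding the Tails

Fix a group $h$ and an odd $k'$ with $|k'|>H$. By (4), the points $\zeta_{j,k'}$, $j\in h$, lie within $|k'|/20$ of $k'$. Apply Lemma 8 to $f(\zeta)=T(s_h\zeta)$ on the disc $|\zeta-k'|\le|k'|/10$. It gives an interpolating polynomial $\sum_{e<N}q_e\zeta^e$ with $\sum_e|q_e|\le C^N\sup|f|$. Hence, by (6),
$$
|E_{h,k'}|=\Big|\sum_eq_eA_{h,e}(k')\Big|\le C^N|k'|^N\,a_h\sup|f| .
$$
On the disc, $|\zeta|\ge0.9|k'|$. Since $M\ge D$, (7) and (10) give
$$
\sup|f|\le H^{CD}(0.8H)^M(0.9|k'|)^{D-M}\,\frac{\Omega(s_h)}{\Omega(s)} .
$$
The choice of $g$ ensures $\Omega(s_h)a_h\le\Omega(s)a_g$. Consequently
$$
|E_{h,k'}|\le H^{CD}(8/9)^M\,(H/|k'|)^{M-N-D}\,a_g .
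$$
For $M\ge N+D+2$ we can sum over $k'$ and over the at most $N$ groups:
$$
\sum_h\sum_{|k'|>H}|E_{h,k'}|\le H^{CD}(8/9)^Ma_g .
$$
The constant here does not depend on $M$. We fix $C_0$ in (3) so that $R\ge N+D+2$ and the right side is at most $a_g/2$ for all $M\ge R$.

### A.5 Completing the Proof

Let $\eta=\max_{M-D<r\le M}|P_r|$. Equation (9) now gives $a_g\le2\eta\sum_r|T_r|$. Each $|T_r|$ is at most $\sup_{|\rho|=1}|T(\rho)|$, so (10) yields
$$
\Omega(s)a_g\le H^{CM}\,\Omega(1)\,\eta .
$$
By the choice of $g$, the same bound holds for $\Omega(s_h)a_h$ for every group $h$. Since $s_h\ge1$, the lower bound in (7) gives
$$
a_h\le H^{CM}s_h^{M+1}\eta .
$$
Together with (6), this proves Proposition 3. ∎

## Appendix B. Proof of Theorem 2

### B.1 One Dimension

Discard the zero features and flip the others so that all $\phi_j>0$. Pool the two models, with $c_j=1$ for the first and $c_j=-1$ for the second. By Lemma 1,
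$$
|P_r|=\frac{\pi^r}{(r-1)!}|S_r-S_r'|\le C|S_r-S_r'| .
$$
Let $\eta=\max_{M-D<r\le M}|P_r|$.

If $s_g>1/\varepsilon$, every feature in $g$ has length less than $\varepsilon$, and we leave it unpaired. For any other group, Proposition 3 gives
$$
\max_{\ell<N}|A_{g,\ell}(1)|\le(H^C/\varepsilon)^{M+1}\eta .
$$
Let $\tau=\varepsilon/H^3$, and let $U$ be the union of the closed discs of radius $\tau$ about the points $\zeta_{j,1}$, $j\in g$. The indicator of a connected component $U_0$ of $U$ extends holomorphically to a neighbourhood of $U$. Interpolating it by Lemma 8 gives
$$
\Big|\sum_{j\in g:\ \zeta_{j,1}\in U_0}c_j\Big|\le(H^C/\varepsilon)^{N+M+1}\eta .
$$
If $C_1$ is large enough, the right side is less than one. The left side is an integer, so $U_0$ contains equally many features of the two models. Pair them arbitrarily.

The points $x-iy$ and $x'-iy'$ of a pair are within $2N\tau$ of each other. Recall that $\phi=1/(s_gx)$ and $\beta=y/x$, with $s_g,x\ge1$. By (4),
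$$
|\phi-\phi'|\le2N\tau\le\varepsilon,\qquad|\beta-\beta'|\le2N\tau(1+H/50)\le\varepsilon .
$$
Finally, $p=1/(1+e^{\pi\beta})$ is $\pi/4$-Lipschitz in $\beta$. The models are therefore $\varepsilon$-close.

### B.2 Higher Dimensions

We use the random projection argument familiar from mixtures (Moitra and Valiant, 2010). Consider the vectors $\phi_j$, $\phi_l'$ and $\phi_j\pm\phi_l'$. There are at most $4K^2$ of them, and their span has dimension at most $2K$. If the span is trivial, there is nothing to prove.

For $\theta$ uniform on the unit sphere of the span and any nonzero $a$ in it,
$$
\Pr\{|\langle\theta,a\rangle|<t\|a\|\}\le t\sqrt{2K}.
$$
By a union bound, some unit vector $\theta$ satisfies $|\langle\theta,a\rangle|\ge\|a\|/(6K^3)$ for all the listed vectors.

Apply Section B.1 to the models projected onto $\theta$, with accuracy $\varepsilon/(6K^3)$. This only changes $C_1$, because $6K^3\le R^3$. The same flips and pairing show that the original models are $\varepsilon$-close.

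If the cumulants agree exactly, let $\varepsilon\to0$. There are finitely many choices of flips and pairings, so the nonzero features agree. ∎

## Appendix C. Concentration and Reconstruction

### C.1 Proof of Lemma 5

We use the standard covariance bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40). For $n\ge d$ independent copies of a random vector in $\mathbb R^d$ with subgaussian norm at most $b$, the empirical second moment matrix is within $Cb^2\sqrt{d/n}$ of its mean in operator norm, with probability at least $0.99$.

The vector $x-\mu$ has subgaussian norm at most $C\sqrt K$. Centering at the sample mean $\bar x$ adds an error $\|\bar x-\mu\|^2$. By Markov's inequality, this is at most $C(K+d)/n_1$ with probability $0.99$. The first bound follows.

Now condition on $V$, and put $y=\Pi_Vx$. Then $\|y\|\le2K+\|\Pi_V\xi\|$ and $\dim V\le K\le R$. Hence $\mathbb E\|y\|^{2r}\le R^{Cr}$ for $1\le r\le R$. Chebyshev's inequality and a union bound show that, with probability $0.99$, all empirical moment tensors of order at most $R$ have Frobenius error at most $R^{CR}/\sqrt{n_2}\le1$. On this event, the true and empirical moment tensors of order $r$ both have norm at most $R^{Cr}$.

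A cumulant tensor of order $r\le R$ is a sum over at most $R^R$ set partitions. Each term is a tensor product of moment tensors whose orders add up to $r$, with its indices permuted and with a coefficient of size at most $R!$. The Frobenius norm is multiplicative on tensor products. Replacing one factor at a time proves the second bound. ∎

### C.2 Proof of Theorem 6

Any two models are $1$-close and satisfy $W_1\le K$. After enlarging $C$, we may therefore assume the hypotheses of Lemma 5. We work on its event and write $e=\|\hat\Sigma-\Sigma\|$.

**Projection error.** If $d\le K$, there is none. Otherwise write $\Sigma=\Sigma_0+\sigma^2I$, where $\Sigma_0=\sum_jp_j(1-p_j)\phi_j\phi_j^\top$ has rank at most $K$. For a unit vector $u\perp V$, Weyl's inequality gives
$$
u^\top\hat\Sigma u\le\lambda_{K+1}(\hat\Sigma)\le\sigma^2+e .
$$
Hence $u^\top\Sigma_0u\le2e$. Let $G^V$ be the signal law of the projected model. It follows that
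$$
\|\phi_j-\Pi_V\phi_j\|\le2\sqrt{e/p_0},\qquad W_1(G,G^V)\le\big(\operatorname{tr}\Pi_{V^\perp}\Sigma_0\Pi_{V^\perp}\big)^{1/2}\le\sqrt{2Ke}. \tag{11}
$$

**Matching error.** Round the coordinates of $\Pi_V\phi_j$ toward zero and round $p_j$ toward $1/2$. This produces a model on the grid. By the partition formula, $\kappa_r(p)$ is a polynomial of degree at most $r$ whose coefficients have total size at most $R^{2R}$. Rounding thus changes each cumulant tensor by at most $R^{CR}/n_2$.

By Lemma 5 and the triangle inequality, the minimizer in Step 3 has cumulants within $R^{CR}/\sqrt{n_2}$ of $S_r^V$ for $R-D<r\le R$. The Frobenius norm bounds the error in every direction. Theorem 2 with $M=R$ then shows that the minimizer is $R^Cn_2^{-c/R}$-close to the projected model. Combining this with (2) and (11) proves both claims. ∎

## Appendix D. Proof of Theorem 7

It suffices to prove the bound for each term separately.

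**The term $n^{-1/(4K+2)}$.** Place all features on one coordinate axis. In the parameter space $\mathbb R^{2K}$, take a sphere centered at $\phi_j=j/(K+1)$, $p_j=1/2$. Choose its radius so small that all its points are admissible and satisfy $0<\phi_1<\dots<\phi_K$.

The signal cumulants of orders $2,\dots,2K$ define a continuous map from this sphere to $\mathbb R^{2K-1}$. By the Borsuk–Ulam theorem, two antipodal points have the same image. Their centered signal laws $G,G'$ have the same first $2K$ moments. By Theorem 2, $G\ne G'$.

Multiply all features by $s\le1/K$. The resulting laws $G_s,G_s'$ are supported on $[-Ks,Ks]$ and satisfy $W_1(G_s,G_s')=sW_1(G,G')$. Let $\Delta_r$ be the difference of their $r$-th moments, and let $\varphi$ be the standard normal density. Jensen's inequality gives $G_s'*\varphi\ge e^{-1/2}\varphi$. Expanding in Hermite polynomials, as in Wu and Yang (2020), we obtain
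$$
\chi^2(G_s*\varphi\,\|\,G_s'*\varphi)\le e^{1/2}\sum_{r>2K}\frac{\Delta_r^2}{r!}\le C(Ks)^{4K+2}.
$$
Take $s=cK^{-1}n^{-1/(4K+2)}$. The two laws of the sample are then within $1/2$ in total variation. Le Cam's two-point argument gives an error of at least $sW_1(G,G')/2$ with probability at least $1/4$.

**The term $(d/n)^{1/4}$.** This is the usual bound for two symmetric components (see Doss et al., 2023). For bounded $d$ it is dominated by the previous term, so assume that $d$ is large.

Use one nonzero feature $\phi=2\theta$, with $p=1/2$ and $\|\theta\|=s\le1/2$. The signal is uniform on $\{\pm\theta\}$. The Kullback–Leibler divergence of one observation from $\mathcal N(0,I)$ is at most its $\chi^2$ divergence, which equals $\cosh(s^2)-1\le s^4$.

The sphere of radius $s$ contains $e^{cd}$ points whose pairwise distances $\min(\|\theta-\theta'\|,\|\theta+\theta'\|)$ are at least $s/2$. These distances equal the $W_1$ distances between the signal laws. Take $s=c\min\{1,(d/n)^{1/4}\}$ with $c$ small. Fano's inequality then gives an error of at least $s/4$ with probability at least $1/4$. ∎
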